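# Modularity versus Path Independence in Tractable Combinatorial Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a logarithmic market scoring rule, a conditional bet leaves the price of its condition alone, but prices are intractable. We ask how much of this modularity survives in polynomial time, for market makers that have bounded loss and quote consistent prices on every $k$ of $N$ binary variables.

If charges are path independent, then in the worst case essentially none survives, unless NP = ZPP. This holds already for $k=2$, and even if prices fit no joint distribution.

If prices may depend on the order of trades, much more is possible. For each fixed $k$ and $\varepsilon>0$, we give a polynomial-time market maker that charges a fee of $\varepsilon$ times its liquidity per trade. It pays the exact logarithmic score and is exactly modular on the variables bet upon. After each trade, every other $k$-variable price is within $\varepsilon$ of its logarithmic update. The worst-case loss is $O(N^{\lceil k/2\rceil})$, which is linear for pairs. For $k=3$ and polynomial loss, $\varepsilon$ cannot be made polynomially small unless P = NP.

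## Introduction

In principle, one market can pool the knowledge of many specialists. Hanson (2002) showed that a logarithmic market scoring rule on all combinations of $N$ variables needs no more subsidy than separate rules on the variables. He also showed that it is *modular*: a bet on $A$ given $B$ changes neither the probability of $B$ nor the conditional probabilities on which the trader took no risk. Among rules that price a full joint distribution, no other rule behaves this way. He closed by asking how the computational costs of such markets could be kept down.

In practice, those costs are prohibitive. Logarithmic prices are #P-hard even for bets on two variables at a time (Chen, Fortnow, Lambert, Pennock, & Wortman, 2008), and some other specific rules are #P-hard as well (Papireddygari, Wang, Waggoner, & Pennock, 2025). One response is to restrict which variables may be combined (Laskey et al., 2018), or to exploit geometric structure in the bets (Hossain, Wang, & Yu, 2024). Another is to bound losses only under assumptions on the order flow (Rana, Nadkarni, Moshrefi, & Viswanath, 2026; Moshrefi, Rana, & Viswanath, 2026).

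The main general response is to give up the joint distribution. Hanson (2003) proposed overlapping small markets linked by arbitrage. Later work developed tractable market makers whose prices satisfy only some of the laws of probability (Dudík, Lahaie, & Pennock, 2012; Abernethy, Chen, & Vaughan, 2013). These relaxations escape both the uniqueness theorem and the hardness of logarithmic prices. One might therefore hope that a good relaxation could be nearly modular.

We show that no path-independent relaxation can be, provided it prices each pair consistently and NP $\ne$ ZPP. Suppose someone bets that drug $X$ will be approved, given that at least one of drugs $X$ and $Y$ is. A modular market moves probability from "$Y$ only" to "$X$", and leaves "neither" alone. Now ask only that, in such bets, one percent of the probability gained or lost by one side be offset by the other side. This already makes pricing NP-hard under randomized reductions, whatever the cost function.

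We then show that the obstacle can be avoided by giving up path independence. For bets on any fixed number of variables, we construct a polynomial-time market maker whose prices depend on the order of trades. Apart from a small flat fee, it treats the variables bet upon exactly as the logarithmic rule does, and it updates all other prices nearly as that rule does. Its loss is bounded against arbitrary traders, with no restriction on which variables they combine. For pairs the loss is linear in $N$, as it is for the logarithmic rule. The constants are very large, so this is an approximation scheme and not yet a practical design.

We first define local market makers, then consider the modularity of path-independent and path-dependent versions, and finally the limits of approximation.

## Local Market Makers

An outcome is a vector $\omega\in\{0,1\}^N$. Fix $k\ge2$, and call a function of $\omega$ *local* if it depends on at most $k$ variables. A *position* is a function that is a sum of local functions.

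A *price system of level $m$* gives a probability distribution $p_V$ on $\{0,1\}^V$ for each set $V$ of at most $m$ variables, with these distributions agreeing on overlaps (Sherali & Adams, 1990). It assigns an expected value $p(f)$ to any sum $f$ of functions of at most $m$ variables. It need not come from a distribution on $\{0,1\}^N$.

A *history* $h$ is a finite sequence of purchased local functions, and their sum is its *net position*. After each history, a *market maker* quotes a price system $p_h$ of level at least $k$. It also sets a charge $c_h(f)$ for each local $f$, continuous in $f$ on each set of $k$ variables. We require that the charge lie between the prices before and after the trade:

$$p_h(f)\le c_h(f)\le p_{hf}(f). \tag{1}$$

The market maker may also collect a flat *fee* $\varphi\ge0$ per trade. Its *loss* is the supremum, over histories and outcomes, of payouts minus charges and fees.

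Its *friction* is the supremum of the difference in total charges, not counting fees, between two histories with the same net position. Zero friction is path independence. Any differentiable convex cost function whose gradients are price systems defines a market maker with zero friction. Unlinked markets that quote several different prices for the same event are outside this model.

A *bet on $A$ given $B$*, where $A$ and $B$ together involve at most $k$ variables, is a purchase at zero charge of

$$\beta 1_{AB}-\alpha 1_{\bar AB},\qquad \alpha,\beta\ge0 .$$

Writing $\Delta p$ for the resulting price change, define the bet's *spillover* to be

$$\frac{|\Delta p(B)|}{|\Delta p(AB)|+|\Delta p(\bar AB)|},$$

with $0/0=0$. Spillover zero means that $p(B)$ is preserved, as under the logarithmic rule. Spillover can never exceed one, since $\Delta p(B)=\Delta p(AB)+\Delta p(\bar AB)$. A bound of one is thus no constraint at all.

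## Modularity of Path-Independent Market Makers

Relaxations are tractable because they may charge much more for a position than it could ever pay. It turns out that any spillover bound below one lets traders remove this excess, given enough spare variables. The charge for a suitable position then reveals the answer to a hard problem. All proofs are in the Appendix.

**Theorem 1.** *Let a market maker with $k=2$ have loss at most $L$, fee $\varphi$, and friction at most $F$. Suppose every bet, after every history, has spillover at most $1-\delta$, where $0<\delta\le1$.*

*Take a graph on $n\ge2$ of the variables. Let $J(\omega)$ count the edges whose endpoints differ, and let $J^*=\max J$. Suppose there are $40n\lceil(4/\delta)\ln(64n^2)\rceil$ further variables $y_j$. Draw independent fair bits $s_j$, take $M\ge 8(L+N^2\varphi+(4n+1)F+1)$, and buy, term by term,*

$$MJ-128n^3M\sum_j 1[y_j\ne s_j].$$

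*The total charge $R$ always satisfies $R-1\ge M(J^*-1/8)$. With probability at least $9/10$ it also satisfies $R+1\le M(J^*+3/8)$.*

Say that charges are *computable in polynomial time* if the total charge for a history of rational trades can be found to within $1$, in time polynomial in $N$ and the bit length of the history.

**Theorem 2.** *Fix $0<\gamma<1$. Consider market makers with $k=2$, one for each $N$, whose loss, fee, and friction are at most $2^{\mathrm{poly}(N)}$, and whose spillover never exceeds $1-N^{\gamma-1}$. If their charges are computable in polynomial time, then NP = ZPP.*

Thus, unless NP = ZPP, every tractable path-independent market maker with such a loss bound has states and bets whose spillover comes arbitrarily close to the trivial maximum as $N$ grows. No choice of regularizer, relaxation, or state-dependent liquidity avoids this, and neither does a flat fee. The result extends to larger $k$, since traders can confine themselves to pairs.

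The idea of the proof is as follows. Suppose a trader wants to raise the price of $x=1$. She takes a spare variable $y$ and bets on $x=1$ given "$x=1$ or $y\ne s$". The bet has zero charge, and it cannot lose if $y=s$. By the spillover bound, some of the probability driven out of the losing side must arrive at $x=1$.

After a few such bets with different spare variables, one of two things has happened. Either the price of $x=1$ is near one, or she has acquired a large free claim on $x=1$. The same holds for $x=0$. If the market maker values the position well above its value with $x$ fixed either way, she obtains large free claims on both values. Together these are a sure gain when the spare variables equal $s$, so the market maker's valuation given that event must fall. Repeating the argument removes the excess.

## Modularity of Path-Dependent Market Makers

Call a market maker *locally logarithmic*, with liquidity $b$, if it quotes a strictly positive price system $p$ of level $2k$ and trades as follows. A trader names a set $S$ of at most $k$ variables and reports a strictly positive distribution $q$ on $\{0,1\}^S$. She is paid

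$$b\ln\frac{q(\omega_S)}{p_S(\omega_S)},$$

less any fee, and the new prices satisfy $p'_S=q$.

Equivalently, a function $f$ of $\omega_S$ costs $b\ln p(e^{f/b})$, and buying it reweights $p_S$ by $e^{f/b}$. This satisfies (1). Every bet has spillover zero. It also preserves $p(C|AB)$, $p(C|\bar AB)$, and $p(C|\bar B)$ for all events $C$ on $S$.

For events on other variables, the full logarithmic rule would apply Jeffrey's (1965) update,

$$\hat p_V(v)=\sum_s q(s)\,p(\omega_V=v\mid\omega_S=s). \tag{2}$$

Define the *side effect* of a trade to be the largest total variation distance between $p'_V$ and $\hat p_V$, over sets $V$ of at most $k$ variables. Such a market maker *runs in polynomial time* if it computes its quotes from rational reports exactly, in time polynomial in $N$ and the bit length of the history.

**Theorem 3.** *Fix $k\ge2$ and a rational $0<\varepsilon\le1/2$. For every $b>0$ there is a deterministic, polynomial-time, locally logarithmic market maker with liquidity $b$ and fee $\varepsilon b$, such that every trade has side effect at most $\varepsilon$. Its loss is at most $c\,bN^{\lceil k/2\rceil}$, where $c$ depends only on $k$ and $\varepsilon$.*

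The dependence of the running time on $N$ is $N^{O(k^3\varepsilon^{-2}\log(k/\varepsilon))}$.

For pairs, the dependence of the loss on $N$ is optimal. A trader can bet up the less likely value of each variable in turn, and at the outcome so chosen she gains nearly $b(\ln2-\varepsilon)$ per variable.

The loss bound also ensures that specialists' information is aggregated. Suppose each of $t$ traders reports the marginal of one positive distribution $\pi$ on her own set $S$. Taking expectations under $\pi$ in the loss bound shows that the average of $\mathrm{KL}(\pi_S\|p_S)$ over these trades is at most $\varepsilon+cN^{\lceil k/2\rceil}/t$.

The market maker works in epochs of a fixed number of trades. At the start of each epoch, a slow learner supplies a price system of high but fixed level. Such a system can absorb a whole epoch of exact logarithmic updates. Each update uses up some of its level, however, so it must eventually be replaced.

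The difficulty is to replace it without a jump in prices. Gradually mixing in a new system does not suffice, because traders can keep conditioning on events that favor the old one. Instead, we let each variable switch from the old system to the new one at its own hidden random time, and cancel a pending switch once the variable is bet upon. Trades then carry no information about the remaining switches, and so cannot delay them. A changeover costs a bounded amount, which the fees of a long epoch cover.

For the slow learner we use Christiano's (2014) log-determinant method, which builds on Hazan, Kale, and Shalev-Shwartz (2012) and is the source of the exponent $\lceil k/2\rceil$. The link between market makers and no-regret learning is developed by Chen et al. (2008) and Chen and Vaughan (2010). The division of price impact into a lasting and a fading part is familiar from market microstructure (Obizhaeva & Wang, 2013).

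## Limits of Approximate Modularity

The bound $\varepsilon$ in Theorem 3 is absolute and applies to each trade separately. Side effects can accumulate, so a report that nobody repeats may largely fade as other trades arrive. The next result shows that side effects and fees cannot both be made negligible.

**Theorem 4.** *Fix $\gamma>0$. Unless P = NP, no polynomial-time locally logarithmic market maker with $k=3$ has loss at most $b\cdot\mathrm{poly}(N)$, fee at most $bN^{-\gamma}$, and all side effects at most $N^{-\gamma}$.*

## Conclusion

The logarithmic rule is modular and path independent, but intractable. Convex relaxations keep path independence and gain tractability. Under standard complexity assumptions, those with consistent pair prices and bounded loss must in the worst case give up essentially all modularity.

One can instead give up path independence. For bets on a fixed number of variables, a small fee then buys exact modularity on the variables bet upon, and approximate modularity elsewhere, in polynomial time. For pairs, the subsidy is within a constant factor, depending on $\varepsilon$, of the subsidy for the base variables alone.

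It remains open whether the fee can be removed, whether side effects can be made proportional to the size of a bet, and whether the constants can be made practical.

## Appendix

### Proof of Theorem 1

Let $c(h)$ be the total charge for history $h$. Let $C(\theta)$ be the supremum of $c(h)$ over histories with net position $\theta$. For any such history and any local $f$, the friction bound and (1) give

$$C(\theta)-F\le c(h)\le C(\theta),\qquad C(\theta+f)\ge c(h)+p_h(f). \tag{3}$$

Write $\theta\preceq\theta'$ if $\theta'-\theta$ is a sum of nonnegative local functions. Taking suprema in (3) shows that:

- $C$ is monotone with respect to $\preceq$;
- adding a constant to $\theta$ adds that constant to $C(\theta)$;
- $C(\theta+f)+C(\theta-f)\ge2C(\theta)$ for local $f$.

The empty history shows that $C(0)\le F$.

**Lemma 1.** *Let $\theta$ be a position, and let $x,y_1,\dots,y_r$ be distinct variables. Let $W>0$, $0<\eta<1$, $W'=4W/\eta$, and $r\ge(4/\delta)\ln(2/\eta)$. Put*

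$$\theta_a=\theta-W1[x\ne a],\qquad \Pi_s=W'\sum_{j=1}^r1[y_j\ne s_j].$$

*For uniformly random $s\in\{0,1\}^r$, with probability at least $1/2$,*

$$C(\theta-\Pi_s)\le\tfrac12C(\theta)+\tfrac12\max_aC(\theta_a)+2F+2\eta W .$$

*Proof.* Let $d=C(\theta)-\max_aC(\theta_a)$, so that $0\le d\le W$. Fix a value $a$, and a history $h$ with net position $\theta$ that does not depend on $s$.

Let $D_j=\{x\ne a,\ y_j\ne s_j\}$. For $j=1,\dots,r$, extend the history by buying

$$\beta_j1[x=a]-W'1_{D_j},$$

where $\beta_j\ge0$ is the least value that makes the charge zero. Such a value exists by continuity. At $\beta_j=0$ the charge is at most zero by (1), and it tends to infinity with $\beta_j$ because the loss is bounded. This purchase is a bet on $\{x=a\}$ given $\{x=a\}\cup D_j$.

Let $p_j$ denote the prices after $j$ bets, and let $u_j=p_j(x\ne a)$. Let $g$ and $l$ be the changes that bet $j$ makes in the prices of $\{x=a\}$ and $D_j$. By (1),

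$$\beta_jg\ge W'l,\qquad p_j(D_j)\le\beta_j/W'.$$

Since $|g+l|\le(1-\delta)(|g|+|l|)$, either $g=l=0$ or the two have strictly opposite signs. The first inequality above rules out $g<0<l$. Hence $g\ge0\ge l$, and the spillover bound gives $g\ge\delta|l|/2$. Therefore

$$u_j\le u_{j-1}-\frac\delta2\,p_{j-1}(D_j)+\frac{\delta\beta_j}{2W'}. \tag{4}$$

Let $I_j$ indicate that $\beta_1+\dots+\beta_j<W$, and let $z_j=I_ju_j$. Then

$$z_j\le I_{j-1}\Big(u_{j-1}-\frac\delta2\,p_{j-1}(D_j)\Big)+\frac{\delta\eta}8 .$$

This follows from (4) when $I_j=1$, and otherwise holds because the right side is nonnegative. The prices $p_{j-1}$ depend only on $s_1,\dots,s_{j-1}$, so $p_{j-1}(D_j)$ has conditional mean $u_{j-1}/2$. Thus $\mathbb Ez_j\le(1-\delta/4)\mathbb Ez_{j-1}+\delta\eta/8$, and

$$\mathbb Ez_r\le e^{-\delta r/4}+\eta/2\le\eta. \tag{5}$$

Put $\beta=\sum_j\beta_j$. The extended history still has total charge $c(h)$, and its net position is

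$$\theta'=\theta+\beta1[x=a]-W'\sum_j1_{D_j}.$$

We claim that $\beta\ge d-F-Wz_r$. This is clear if $\beta\ge W$. Otherwise $z_r=u_r$. Since $\theta'-W1[x\ne a]\preceq\theta_a+\beta$, (3) gives

$$C(\theta_a)+\beta\ge c(h)-Wu_r\ge C(\theta)-F-Wz_r,$$

which proves the claim.

The claim and the inclusions $D_j\subseteq\{y_j\ne s_j\}$ imply

$$\theta-\Pi_s+d\,1[x=a]\preceq\theta'+F+Wz_r .$$

Also $C(\theta')\le c(h)+F\le C(\theta)+F$. Writing $z^a$ for $z_r$, we obtain

$$C(\theta-\Pi_s+d\,1[x=a])\le C(\theta)+2F+Wz^a .$$

This holds for both values of $a$ with the same $s$. The two positions on the left have midpoint $\theta-\Pi_s+d/2$, and they differ by a local function. Hence

$$C(\theta-\Pi_s)+d/2\le C(\theta)+2F+W(z^0+z^1)/2 .$$

By (5) and Markov's inequality, $(z^0+z^1)/2\le2\eta$ with probability at least $1/2$. This proves the lemma.

Now let $x_1,\dots,x_n$ be the graph's variables. Set

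$$W=Mn,\qquad \eta=\frac1{32n^2},\qquad \lambda=2F+2\eta W=2F+\frac M{16n}.$$

Then $W'=128n^3M$. The spare variables form $40n$ blocks of the size needed in Lemma 1. Let $\Pi^j$ be the total penalty on the first $j$ blocks.

For a binary string $\sigma$ of length $|\sigma|\le n$, define

$$\theta_\sigma=MJ-W\sum_{i\le|\sigma|}1[x_i\ne\sigma_i],$$

$$g_j(\sigma)=\max\{0,\ C(\theta_\sigma-\Pi^j)-MJ^*-F-2\lambda(n-|\sigma|)\}.$$

Suppose $|\sigma|=n$. Each edge $ii'$ satisfies the local inequality

$$1[x_i\ne x_{i'}]\le1[\sigma_i\ne\sigma_{i'}]+1[x_i\ne\sigma_i]+1[x_{i'}\ne\sigma_{i'}].$$

All degrees are below $n$, so summing gives $\theta_\sigma\preceq MJ(\sigma)$. Hence $g_j(\sigma)=0$. For every $\sigma$ we also have $\theta_\sigma\preceq Mn^2/2$, so $g_0(\sigma)\le Mn^2/2$.

Suppose $|\sigma|<n$, and condition on the bits of the first $j$ blocks. Monotonicity always gives $g_{j+1}(\sigma)\le g_j(\sigma)$. Apply Lemma 1 to $\theta_\sigma-\Pi^j$, the variable $x_{|\sigma|+1}$, and block $j+1$. With probability at least $1/2$ it gives

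$$g_{j+1}(\sigma)\le\tfrac12g_j(\sigma)+\tfrac12\big(g_j(\sigma0)+g_j(\sigma1)\big).$$

The conditional mean of $g_{j+1}(\sigma)$ is therefore at most

$$\tfrac34g_j(\sigma)+\tfrac14\big(g_j(\sigma0)+g_j(\sigma1)\big).$$

Let $\Psi_j=\sum_\sigma2^{|\sigma|}g_j(\sigma)$. Then $\mathbb E\Psi_{j+1}\le\frac78\mathbb E\Psi_j$ and $\Psi_0\le4^nMn^2/6$. Since $(7/8)^{40}<1/200$, we get $\mathbb E\Psi_{40n}\le M/300$.

So with probability at least $9/10$, the empty string has $g_{40n}\le M/8$. In that case

$$R\le C(MJ-\Pi^{40n})\le MJ^*+(4n+1)F+M/4 .$$

On the other hand, the position pays $MJ^*$ at an outcome that combines a maximum cut with $y=s$. It is bought in at most $N^2$ trades, so always $R\ge MJ^*-L-N^2\varphi$. Both conclusions follow from the choice of $M$. QED.

### Proof of Theorem 2

Given a graph on $n$ vertices, choose $N$ polynomial in $n$ with

$$N\ge n+40n\lceil4N^{1-\gamma}\ln(64n^2)\rceil .$$

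Apply Theorem 1 with $\delta=N^{\gamma-1}$ and an integer $M$ of polynomial bit length. Compute $R$ to within $1$, divide by $M$, and round to the nearest integer. The result is never below $J^*$, and equals $J^*$ with probability at least $9/10$.

Deciding whether $J^*$ is below a given number is coNP-complete (Garey, Johnson, & Stockmeyer, 1976), and we have placed this problem in RP. So coNP $\subseteq$ RP $\subseteq$ NP. This gives NP = coNP = RP = coRP, and hence NP = ZPP. QED.

### Proof of Theorem 3

Write $\chi_I(\omega)=(-1)^{\sum_{i\in I}\omega_i}$. A price system of level $m$ is determined by its *moments* $p(\chi_I)$ for $|I|\le m$, through

$$p_V(v)=2^{-|V|}\sum_{I\subseteq V}p(\chi_I)\chi_I(v).$$

Any moments with $p(\chi_\emptyset)=1$ that make these numbers nonnegative define a price system. The positions are exactly the combinations of the $\chi_I$ with $|I|\le k$.

Set

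$$\tau=\lceil2k/\varepsilon\rceil,\qquad K=2^k\tau^{k\tau},\qquad T=\lceil(\ln(1+2K)+3)/\varepsilon\rceil,$$

$$m_0=k(T+2),\qquad m=k(2T+3).$$

Note that $T\ge\tau$. An epoch consists of $T$ trades.

**Quotes.** An epoch begins with three objects:

- the last report $(S_0,q_0)$ of the previous epoch, with $S_0=\emptyset$ in the first epoch;
- a strictly positive price system $P$ of level $m_0$, uniform in the first epoch;
- a price system $\nu$ of level $m$, supplied by the learner described below.

Let $\bar\nu$ be the mixture of $\nu$, with weight $1-\varepsilon$, and the uniform system, with weight $\varepsilon$.

Consider the following auxiliary experiment. Draw values on $S_0$ from $q_0$. Extend them to a vector $Y$ using the conditional probabilities of $P$. Conditionally independently, extend them to a vector $Z$ using those of $\bar\nu$. Also draw independent switching times $\kappa_i$, uniform on $\{1,\dots,\tau\}$.

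Each expectation below involves $Y$ on at most $m_0$ variables and $Z$ on at most $m$ variables, counting $S_0$. It is therefore well defined, by the consistency of $P$ and $\bar\nu$. The market maker computes these expectations exactly and does no sampling.

Let the epoch's reports be $(S_t,q_t)$. Let $t_i$ be the first $t\ge1$ with $i\in S_t$, or $\infty$ if there is none. Define

$$X_i(t)=\begin{cases}Z_i&\text{if }\kappa_i\le\min(t,t_i),\\ Y_i&\text{otherwise.}\end{cases}$$

The number $\min(t,t_i)$ is known before trade $t$. Starting from $w_0=1$, the quotes before trade $t$ are

$$p^t_V(v)=\mathbb E\big[w_{t-1}1\{X_V(t)=v\}\big],\qquad|V|\le2k, \tag{6}$$

where

$$\rho_t=q_t/p^t_{S_t},\qquad w_t=w_{t-1}\,\rho_t(X_{S_t}(t)).$$

Expression (6) involves at most $kt+2k\le m_0$ variables. The definitions give

$$\mathbb E\big[w_t1\{X_{S_t}(t)=v\}\big]=q_t(v), \tag{7}$$

so $\mathbb Ew_t=1$. By induction, (6) is a price system. It is strictly positive, since the relevant $\kappa_i$ all equal $1$ with positive probability, and $Z$ has full support.

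At the end of the epoch, let $U=S_0\cup\dots\cup S_T$ and put

$$\tilde p_V(v)=\mathbb E\big[w_T1\{X_V(T)=v\}\big],\qquad|V|\le m_0 .$$

Since $T\ge\tau$, we have $X_i(T)=Z_i$ outside $U$. This expression thus needs $Y$ only on $U$, and $Z$ only on $U\cup V$. These sets have sizes at most $m_0$ and $m$, so $\tilde p$ is a price system of the full level $m_0$.

To obtain the next epoch's system $P'$, mix $\tilde p$ with the uniform system at weight $\varepsilon/8$. Then round its moments to a fixed dyadic grid of spacing less than $\varepsilon2^{-m_0}/8$. The result is strictly positive, and it is within $\varepsilon/4$ of $\tilde p$ in total variation on every set of at most $m_0$ variables.

**Side effects.** For trade $t$, the update (2) is

$$\hat p_V(v)=\mathbb E\big[w_t1\{X_V(t)=v\}\big].$$

If $t<T$, the new quote is the same expression with $X_V(t+1)$ in place of $X_V(t)$. A coordinate can differ between these vectors only if $t_i>t$ and $\kappa_i=t+1$. When $t_i>t$, the time $\kappa_i$ is independent of $w_t$. So for $|V|\le k$, the two vectors differ with $w_t$-weighted probability at most $k/\tau\le\varepsilon/2$. They never differ on $S_t$, so $p^{t+1}_{S_t}=q_t$ by (7).

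If $t=T$, then $\hat p_V=\tilde p_V$ and $\tilde p_{S_T}=q_T$. The next epoch's vector $Y$ has the law $P'$, with its marginal on $S_T$ replaced by $q_T$. This replacement moves $P'$ by the distance between $P'_{S_T}$ and $q_T$, which is at most $\varepsilon/4$. The law of $Y_V$ is therefore within $\varepsilon/2$ of $\tilde p_V$.

The next epoch's first quote is the law of its $X_V(1)$, which differs from $Y_V$ with probability at most $k/\tau\le\varepsilon/2$. On $S_T$ that quote is exactly $q_T$, since $Y$ and $Z$ agree there. Thus the market maker is locally logarithmic, and all side effects are at most $\varepsilon$.

**The cost of an epoch.** Define a position on the variables $U$ by

$$G=\ln q_0+\sum_{t=1}^T\ln\rho_t-\ln q_T .$$

Define $G$ in the same way for an unfinished epoch, using its latest trade in place of $T$. The boundary terms telescope across epochs. The total payment to traders, before fees, is therefore

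$$b\sum_eG_e(\omega)+b\ln q_{\rm last}(\omega)\le b\sum_eG_e(\omega). \tag{8}$$

Consider the event that $\kappa_i\le t_i$ for every variable traded in the epoch. It is independent of $Z$. At most $k\tau$ variables have $t_i<\tau$, so it has probability at least $\tau^{-k\tau}$. On this event, $X_{S_t}(t)=Z_{S_t}$ for all $t$.

The probability that $Z_U=z$ is $q_0(z_{S_0})\bar\nu_U(z)/\bar\nu_{S_0}(z_{S_0})$, which is at least $q_0(z_{S_0})\bar\nu_U(z)$. Restricting (7) at $t=T$ to the event above gives, for each $v$,

$$\tau^{-k\tau}\sum_{z:\,z_{S_T}=v}\bar\nu_U(z)\,q_0(z_{S_0})\prod_t\rho_t(z_{S_t})\le q_T(v).$$

Dividing by $q_T(v)$ and summing over $v$ gives $\bar\nu(e^G)\le K$. Since $\bar\nu_U\ge\nu_U/2$ and $\bar\nu_U\ge\varepsilon2^{-|U|}$, it follows that

$$\nu(e^G)\le2K,\qquad G\le\Lambda:=\ln\big(K2^{k(T+1)}/\varepsilon\big). \tag{9}$$

The same argument applies to an unfinished epoch.

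Traders can make $G$ arbitrarily negative, while the learner needs bounded positions. Simple truncation would not leave a sum of local functions, so we use the following lemma.

**Lemma 2.** *There is a constant $\Gamma=\Gamma(k,\varepsilon)\ge1$ such that, for each epoch, one can compute a position $H\ge G$ with $\nu(H)\le1+\ln(1+2K)$, whose coefficients in the basis $\chi_I$ have absolute sum at most $\Gamma$.*

*Proof.* Choose a rational position $G'$ on $U$ with $G\le G'\le G+1$. Consider the polyhedron of positions on $U$ that are pointwise at most $\max(G',0)$. It contains $G'$. Its recession cone consists of the pointwise nonpositive positions, so it contains no line. Hence $G'$ is a convex combination $H$ of its vertices plus a nonpositive position, and

$$G'\le H\le\max(G',0).$$

Each vertex solves a nonsingular linear system with entries $\pm1$, size at most $2^{k(T+1)}$, and right-hand sides in $[0,\Lambda+1]$. There are finitely many such matrices, which gives the bound $\Gamma$. A suitable $H$ is found by a linear program of constant size. Finally, Jensen's inequality on $\{0,1\}^U$ and (9) give

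$$\nu(H)\le1+\nu(\ln(1+e^G))\le1+\ln(1+2K).$$

This proves the lemma.

**The learner.** We include a proof of the form of Christiano's (2014) bound that we need.

Let $Q(\nu)$ be the matrix with entries $\nu(\chi_I\chi_{I'})$, indexed by sets of size at most $\lceil k/2\rceil$. Its dimension is $D=O(N^{\lceil k/2\rceil})$. Let $\mathcal K$ be the compact convex set of level-$m$ price systems for which $Q(\nu)$ is positive semidefinite. It contains the point mass at every outcome. Put

$$\mathcal R(\nu)=\ln\det(\mathrm{Id}+Q(\nu)).$$

On $\mathcal K$ we have $0\le\mathcal R\le D\ln2$, the upper bound by Hadamard's inequality.

For a difference $\Delta$ of price systems, let $\|\Delta\|=\max_{|I|\le k}|\Delta(\chi_I)|$. Write $\Sigma=\mathrm{Id}+Q(\nu)$. The second derivative of $\mathcal R$ in direction $\Delta$ is

$$-\|\Sigma^{-1/2}Q(\Delta)\Sigma^{-1/2}\|_{\rm Frob}^2\le-\|\Delta\|^2/4 .$$

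To see the inequality, note that $\Sigma$ has diagonal entries $2$. Each entry of $Q(\Delta)$ is thus at most twice the displayed norm in absolute value, and every moment of order at most $k$ is such an entry.

Let $H_e$ be the position from Lemma 2 for epoch $e$. Let $\nu_e^*$ maximize

$$\Phi_e(\nu)=\nu(H_1+\dots+H_{e-1})+4\Gamma^2\mathcal R(\nu)$$

over $\mathcal K$. The bound on the second derivative gives, for all $\nu\in\mathcal K$,

$$\Phi_e(\nu_e^*)-\Phi_e(\nu)\ge\tfrac12\Gamma^2\|\nu-\nu_e^*\|^2. \tag{10}$$

In epoch $e$ the market maker uses a point $\nu_e\in\mathcal K$ that maximizes $\Phi_e$ to within $1/2$. By (10), $\|\nu_e-\nu_e^*\|\le1/\Gamma$, so $\nu_e^*(H_e)\le\nu_e(H_e)+1$.

Now let $\Delta=\nu_{e+1}^*-\nu_e^*$. Adding (10) for $e$ and for $e+1$ gives

$$\Gamma^2\|\Delta\|^2\le\Delta(H_e)\le\Gamma\|\Delta\|,$$

so $\Delta(H_e)\le1$. Using Lemma 2 and the choice of $T$,

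$$\max\Phi_{e+1}-\max\Phi_e\le\nu_{e+1}^*(H_e)\le\nu_e(H_e)+2\le\varepsilon T .$$

Suppose $E$ epochs are complete. Evaluating $\Phi_{E+1}$ at the point mass on $\omega$ gives

$$\sum_{e\le E}G_e(\omega)\le\sum_{e\le E}H_e(\omega)\le4\Gamma^2D\ln2+\varepsilon TE .$$

An unfinished epoch adds at most $\Lambda$, and the fees total at least $\varepsilon bTE$. By (8), the loss is at most $b(4\Gamma^2D\ln2+\Lambda)$.

**Running time.** In moment coordinates, $\mathcal K$ has dimension $N^{O(m)}$ and is given by polynomially many linear constraints and one semidefinite constraint. It contains a ball of inverse polynomial radius about the uniform system. The ellipsoid method (Grötschel, Lovász, & Schrijver, 1988) therefore finds a rational $\nu_e$ in polynomial time, with a slight move toward the uniform system ensuring exact feasibility.

Each expectation in (6), and each entry of $\tilde p$, is a sum of a number of rational terms that depends only on $k$ and $\varepsilon$. Bit lengths grow by at most a constant factor within an epoch. They do not compound across epochs, since $P$ is rounded to a fixed grid and $G'$ needs only constant absolute precision. QED.

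### Proof of Theorem 4

We use successive conditioning, a standard way to round locally consistent distributions (see Barak, Raghavendra, & Steurer, 2011).

Take a 3-SAT formula with $n$ variables and $\ell$ clauses, each on three distinct variables. Put $\eta=1/(4\ell)$ and $\zeta=1/(32n(\ell+n))$. Choose $N\ge n$, polynomial in the formula's size, with $N^{-\gamma}\le\zeta$. Let $L$ be the loss bound.

While the violation of some clause has price at least $\eta$, make the following report on its variables. Multiply the price of each of the seven satisfying assignments by $1+\eta/2$, and round up to a multiple of $\eta/20$. Give the remaining probability to the violating assignment. This remainder is at least

$$1-(1+\eta/2)(1-\eta)-7\eta/20>0 .$$

At any outcome satisfying the formula, each such trade earns at least $b\ln(1+\eta/2)-b\zeta\ge b\eta/8$ after the fee. So if more than $8L/(b\eta)$ trades occur, we may declare the formula unsatisfiable. Otherwise we reach, in polynomial time, prices at which the $\ell$ violation events have total price below $1/4$.

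Now choose values $a_1,\dots,a_n$ in turn. At step $i$, call an event *bad* if it is a clause violation or one of the events $\{x_j\ne a_j\}$ with $j<i$. Choose $a_i$ so that the total price of the bad events given $x_i=a_i$ is no more than their unconditional total. Report probability $1-\zeta$ for $x_i=a_i$.

By (2) and the bound on side effects, each bad event now has price at most $2\zeta$ above its earlier conditional price. The new bad event has price $\zeta$. So the total rises by at most $2(\ell+n)\zeta$ per step, and ends below $1/4+1/16<1$.

Suppose the assignment $a$ violated a clause. Then that clause's violation event and its three events $\{x_j\ne a_j\}$ would cover all assignments to its variables, and so have total price at least one. Hence $a$ satisfies the formula, and 3-SAT is decided in polynomial time. QED.
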